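\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\KL}{\mathrm{KL}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\br}[1]{\left[#1\right]}
\newcommand{\cbr}[1]{\left\{#1\right\}}
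\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\ps}{\widehat{p}_{S,\gamma}}
\newcommand{\ed}{\mathsf{d}}

\title{Dimension-Free Analysis of the Gibbs-ERM Principle:\\
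Effective Dimension Determines the Sample Complexity\\ of Non-Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-ERM draws a model from the Gibbs density of the regularized empirical risk. \citet{kcs2019} showed that, inside a small ellipsoid where the risk is nearly quadratic, its excess risk is governed by the \emph{effective dimension} $\tr(\bH(\bH+2\lambda\bI)^{-1})$ of the Hessian $\bH$ of the risk. We prove that effective dimension governs learning \emph{globally}, for every bounded loss with a twice continuously differentiable risk. Our bounds involve neither the ambient dimension nor a Lipschitz constant of the Hessian. Minima need not be isolated, and the eigenspaces of the Hessian may rotate arbitrarily. The main tool is a nonasymptotic form of Laplace's method: the free energy exceeds the regularized minimum by at most an integral of the effective dimension over scales, with equality for convex functions.

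The result is optimal for every spectrum. Suppose that the effective dimension of the Hessian never exceeds that of a matrix $\bH_0$, and that a minimizer has norm at most $B$ and risk at most $\rho$. Then the minimax number of examples needed for excess risk $\ve$ is of order $\frac{\rho+\ve}{\ve^2}\ln\det(\bI+B^2\bH_0/\ve)$, once the log-determinant exceeds a constant, and Gibbs-ERM attains it. We also show that one basin of small effective dimension suffices, that Gibbs-ERM competes with any optimizer started from a Gaussian initialization, and that on holomorphic networks it attains the kernel regression rate of the tangent kernel without any linearization.
\end{abstract}

\section{Introduction}

A learner receives a sample $S=(z_1,\dots,z_m)$ of independent draws from an unknown distribution $\sD$ on a space $\sZ$. It must return a parameter $\bw\in\reals^d$ of small \emph{risk} $R(\bw)=\E_z[\ell(\bw,z)]$, where $\ell:\reals^d\times\sZ\to[0,M]$ is a measurable \emph{loss}. Let $\Rhat_S(\bw)=\frac1m\sum_{i}\ell(\bw,z_i)$ be the empirical risk. The \emph{Gibbs-ERM} principle draws $\bw$ from the density
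\begin{equation}
\label{eq:gibbs}
\ps(\bw)\propto e^{-\gamma\pr{\Rhat_S(\bw)+\lambda\|\bw\|^2}},\qquad \gamma,\lambda>0 .
\end{equation}
For smooth losses this is the stationary law of Langevin dynamics with weight decay, which makes it a standard idealization of noisy gradient training \citep{raginsky2017}. We are interested in non-convex risks with $d$ much larger than $m$, and we ask which quantity takes the place of $d$ in the sample complexity. Three lines of work suggest the same answer.

\paragraph{\emph{Kernel regression.}}
For a quadratic risk with Hessian $\bH$, the variance of ridge regression is measured by the effective dimension $\ed_\lambda(\bH)=\tr(\bH(\bH+2\lambda\bI)^{-1})$ \citep{zhang2005,caponnetto2007}. The regret of Gaussian process prediction is measured by a log-determinant \citep{seeger2008}. The second quantity is an integral of the first:
\begin{equation}
\label{eq:logdet}
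\int_\lambda^\infty \ed_\mu(\bH)\,\frac{\diff\mu}{\mu}=\ln\det\pr{\bI+\frac{\bH}{2\lambda}}
\le \ed_\lambda(\bH)\pr{1+\ln\pr{1+\frac{\|\bH\|_2}{2\lambda}}} .
\end{equation}

\paragraph{\emph{Laplace's method.}}
When $d$ is fixed and $\gamma\to\infty$, the same log-determinant gives the Gibbs mass of a nondegenerate minimum. It is the Occam factor of Bayesian model comparison \citep{mackay1992}.

\paragraph{\emph{Flat minima.}}
It has long been argued that minima with few directions of high curvature occupy a large volume, and therefore can be learned from few examples \citep{hochreiter1997}.

\medskip
Each of these arguments uses one quadratic form to describe the risk throughout the relevant region. In an overparameterized nonlinear model the near-minimizers form a curved valley. There may be few directions of high curvature at each point, while these directions together span all of $\reals^d$. We show that the log-determinant remains the right answer in this situation.

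\subsection{Our Contribution}

\citet{kcs2019} brought effective dimension into the analysis of Gibbs-ERM. They conditioned~\eqref{eq:gibbs} on an ellipsoid of radius $r$ around a minimizer of the regularized risk, with risk Hessian $\bH^\star$, and bounded the excess risk by a multiple of
\begin{equation}
\label{eq:kcs}
\frac{\ed_\lambda(\bH^\star)}{\gamma}+\frac{\gamma}{\sqrt m}+\ve(r)+\sqrt{\gamma\,\ve(r)} ,
\end{equation}
where $\ve(r)$ is a third-order Taylor error. Their global bound assumes isolated minima and adds the probability of missing all the ellipsoids. Even for a quadratic risk, an ellipsoid captures most of the mass only if $\gamma r^2$ is at least of order $d$. So the ambient dimension returns through the Taylor error. The rate obtained from~\eqref{eq:kcs} is at best $m^{-1/4}$.

Our analysis makes no Taylor approximation on any region. Below, $\ed_\mu(\bH)$ is extended to indefinite matrices in such a way that negative eigenvalues \emph{decrease} it (see Section~\ref{sec:prelim}).

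\paragraph{A Laplace inequality.}
Let $\pi\propto e^{-\gamma\lambda\|\bw\|^2}$ be the Gaussian prior in~\eqref{eq:gibbs}. We prove (Theorem~\ref{thm:laplace}) that for every $C^2$ function $f$ that is bounded below, and all $d,\gamma,\lambda$,
\begin{equation}
\label{eq:intro_laplace}
-\frac1\gamma\ln\int e^{-\gamma f}\diff\pi
\le \min_{\bu}\cbr{f(\bu)+\lambda\|\bu\|^2}
+\frac1{2\gamma}\int_\lambda^\infty\E\br{\ed_\mu\pr{\nabla^2f(\bw_\mu)}}\frac{\diff\mu}{\mu} .
\end{equation}
The random points $\bw_\mu$ have explicit laws, which interpolate between the regularized minimizers of $f$ and its Gibbs density. There is no remainder term, and equality holds for every convex $f$. The Hessian enters only through its eigenvalues, one point at a time.

\paragraph{Localized excess risk.}
Let $\|\bu\|\le B$, and consider the connected component of $\{R<R(\bu)+\ve\}$ that contains $\bu$. Suppose that on this basin $\ed_\mu(\nabla^2R)\le\ed_\mu(\bH_0)$ for all $\mu$, where $\bH_0\succeq0$, and let
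\begin{equation}
\label{eq:D}
D=\ln\det\pr{\bI+\frac{B^2}{\ve}\bH_0} .
\end{equation}
Theorem~\ref{thm:local}, with $\lambda=\ve/(2B^2)$ and $\gamma=(D+4)/\ve$, shows that Gibbs-ERM has expected risk at most $R(\bu)+2\ve$ as soon as
\[
m\ge (D+4)\,\frac{M(R(\bu)+\ve)}{\ve^2} .
\]
This holds with or without conditioning on the basin. Thus a single flat basin suffices, however many sharp minima the risk has elsewhere.

\paragraph{Global excess risk.}
If the comparison with $\bH_0$ holds everywhere, Theorem~\ref{thm:global} gives the rate $m^{-1/2}$, and the rate $m^{-1}$ under a Bernstein condition, with the log-determinant in place of $d$. Theorem~\ref{thm:minimax} shows that no learner does better. For every $\bH_0$ such that $D$ exceeds a universal constant, the minimax sample complexity is
\[
\Theta\pr{\frac{\rho+\ve}{\ve^2}\,\ln\det\pr{\bI+\frac{B^2}{\ve}\bH_0}} ,
\]
where $M=1$ and $\rho$ bounds the optimal risk. Unlike~\eqref{eq:kcs}, our bounds depend on the norm of the comparator, on all scales $\mu\ge\lambda$, and on Hessians away from the minimizer. The lower bound shows that a dimension-free guarantee needs these three features.

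\paragraph{Overparameterized models.}
Theorem~\ref{thm:init} shows that Gibbs-ERM competes with any procedure started from a Gaussian initialization, including gradient descent on the true risk. The cost is the squared displacement of the procedure plus the integrated effective dimension. Theorem~\ref{thm:holo} concerns regression with models that are holomorphic in complex weights, of any depth and width. For these, Gibbs-ERM satisfies the oracle inequality of kernel regression with the spectrum of the tangent kernel, even when the kernel changes with the weights. Finally, Proposition~\ref{prop:gauss} shows that Gaussian comparison densities cannot give our results. For a two-layer linear network of width $n$ they require $\gamma\gtrsim\sqrt n$, whereas $\gamma$ of order $\ln n$ suffices.

All of these results are statistical. We do not address the cost of sampling from~\eqref{eq:gibbs}.

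\subsection{Additional Related Work}

The reduction from the risk of Gibbs-ERM to the left-hand side of~\eqref{eq:intro_laplace} goes back to \citet{zhang2006} and \citet{catoni2007}. The integral is usually estimated by inserting a Gaussian posterior into its variational formula \citep{alquier2016,dziugaite2017}. This yields a log-determinant when one matrix dominates all Hessians, as in \citet{seeger2008}, or when the risk is replaced by its quadratic approximation \citep{yang2022}. \citet[Section~7.4]{miani2026} pursues a related goal with posteriors adapted to the Fisher geometry.

Singular learning theory \citep{watanabe2009} treats non-isolated minima of analytic risks. Its finite-sample version \citep{wang2026} identifies the coefficient of $(\ln m)/m$, but leaves a model-dependent constant that may grow with $d$. High-dimensional Laplace approximations \citep{spokoiny2023,katsevich2026} are two-sided and more precise than~\eqref{eq:intro_laplace}, but need a dominant mode and control of higher derivatives. \citet{harel2025} bound the generalization gap of Langevin dynamics independently of $d$. That result does not say at which temperature the training error becomes small. The hypothesis that sampling well-fitting networks generalizes like gradient descent is studied by \citet{chiang2023} and \citet{buzaglo2024}.

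Our proof builds on the theory of Hamilton--Jacobi equations. Free energies and Moreau envelopes solve the viscous and the inviscid equation, a fact used in learning by \citet{chaudhari2018}. It is classical that semiconcavity gives a one-sided comparison between the two solutions \citep{lions1982}. \citet{chaintron2025} found the sharp worst-case order of their difference, with a leading term proportional to $d$. Inequality~\eqref{eq:intro_laplace} is a comparison of this type with the effective dimension in place of $d$. The trace of the Hessian of a convex Moreau envelope also appears in the sampling bounds of \citet{xin2026}. Our interpolation was suggested by the monotonicity formula of \citet{huisken1990}.

The closest geometric result is due to \citet{klartag2018}. He showed by stochastic localization that tubes around the zero set of a holomorphic map into $\mathbb C^k$ have at least the Gaussian measure of tubes around a flat of codimension $k$ at the same distance from the origin. Theorem~\ref{thm:holo} uses the same cancellation of holomorphic second derivatives. Theorem~\ref{thm:init} can be read as a reverse transportation inequality. \citet{eldan2018} proved reverse inequalities of a related kind in terms of the Gaussian width of the set of gradients.

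\section{Preliminaries}
\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $h_+=\max\{h,0\}$. For a symmetric matrix $\bH$ with eigenvalues $h_1,\dots,h_d$ and for $\mu>0$, the \emph{effective dimension} is
\[
\ed_\mu(\bH)=\sum_{i=1}^d\frac{h_i}{(h_i)_++2\mu} .
\]
It is at most $d$, and it equals $\tr(\bH(\bH+2\mu\bI)^{-1})$ when $\bH\succeq0$.

Given $\gamma$ and $\lambda$, let $\sigma^2=1/(2\gamma\lambda)$ and $\pi=\pi_\lambda=\sN(\bzero,\sigma^2\bI)$. The \emph{free energy} of a function $f$ on a set $A$ of positive measure is
\begin{equation}
\label{eq:free}
F_\lambda(f;A)=-\frac1\gamma\ln\int_Ae^{-\gamma f}\diff\pi
=\min_{q\,:\,q(A)=1}\cbr{\E_q[f]+\frac1\gamma\KL(q\,\|\,\pi)} ,
\end{equation}
where the second equality is the Gibbs variational formula. We abbreviate $F_\lambda(f)=F_\lambda(f;\reals^d)$. The free energy is nondecreasing in $f$ and nonincreasing in $A$. The \emph{Moreau envelope} of $f$ is
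\[
f^{[\mu]}(\bx)=\min_{\bw}\cbr{f(\bw)+\mu\|\bw-\bx\|^2} ,
\]
and a minimizer is called a \emph{$\mu$-proximal point} of $\bx$. Finally, $\E[R(\bw)\mid A]$ stands for $\E_S\E_{\bw\sim\ps}[R(\bw)\mid\bw\in A]$, and $\E[R(\bw)]$ is the case $A=\reals^d$.

\section{Sketch of the Analysis}

A standard exponential inequality (Lemma~\ref{lem:risk}) gives $\E[R(\bw)]\le(1+\gamma M/m)F_\lambda(R)$. So the task is to bound the free energy of the population risk. Choosing a Gaussian $q$ in~\eqref{eq:free} does not work, because a single covariance matrix cannot follow a curved valley. We use the following theorem instead.

\begin{theorem}[Laplace Inequality]
\label{thm:laplace}
Let $f\in C^2(\reals^d)$ be bounded below, and let $\gamma,\lambda>0$. For $\mu>\lambda$, draw $\bx$ from the density
\begin{equation}
\label{eq:qmu}
q_\mu(\bx)\propto\exp\pr{-\gamma f^{[\mu]}(\bx)-\frac{\gamma\lambda\mu}{\mu-\lambda}\|\bx\|^2} ,
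\end{equation}
and let $\bw_\mu$ be its almost surely unique $\mu$-proximal point. Define
\[
D_{\lambda,\gamma}(f)=\int_\lambda^\infty\E\br{\ed_\mu\pr{\nabla^2f(\bw_\mu)}}\frac{\diff\mu}{\mu} ,
\]
with value $+\infty$ if the positive part of the integrand is not integrable. Then
\[
F_\lambda(f)\le\min_{\bu}\cbr{f(\bu)+\lambda\|\bu\|^2}+\frac{D_{\lambda,\gamma}(f)}{2\gamma} ,
\]
with equality if $f$ is convex.
\end{theorem}

To see why this holds, view a draw from the prior as the endpoint of a Brownian motion run for time $T=\sigma^2$. Stop the motion at time $T-t$, and replace the remaining increment by the best deterministic displacement, charged at its quadratic cost. This gives
\begin{equation}
\label{eq:QZ}
Q_t(\bx)=\min_{\bw}\cbr{\gamma f(\bw)+\frac{\|\bw-\bx\|^2}{2t}},\qquad
Z(t)=\E_{\bxi\sim\sN(\bzero,\bI)}\br{e^{-Q_t(\sqrt{T-t}\,\bxi)}} .
\end{equation}
Note that $Q_t=\gamma f^{[\mu]}$ for $t=1/(2\gamma\mu)$. As $t$ goes from $0$ to $T$, the quantity $-\frac1\gamma\ln Z(t)$ moves from the free energy to the regularized minimum.

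When we differentiate $Z$, the equation $\partial_tQ_t=-\frac12\|\nabla Q_t\|^2$ cancels all first-order terms. For smooth $Q_t$ this leaves
\[
\frac{\diff}{\diff t}\ln Z(t)=\frac12\E_{q_\mu}\br{\Delta Q_t} .
\]
The Laplacian of the envelope at $\bx$ is at most $\ed_\mu(\nabla^2f(\bw))/t$, where $\bw$ is the proximal point of $\bx$. This is a trace at a single point, so the rotation of the eigenspaces never appears. For non-convex $f$ the proximal point can jump, and then $Q_t$ has a kink. Every such kink is concave, so it only lowers the Laplacian.

\subsection{Local Analysis}

To restrict attention to one basin, we replace $f$ outside the basin by the height $r$ of its rim. The new function again has only concave kinks, and its flat part has effective dimension zero. The replacement adds at most $e^{-\gamma r}$ to $\int e^{-\gamma f}\diff\pi$. If the basin is deep enough, this is small compared with the lower bound from the Laplace inequality, so the mass must come from the basin. Replacing the constant $r$ by a concave function also lets us ignore parameters far from the bulk of the prior.

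\section{Main results}

Our fast rates use the following standard condition. It is assumed only where we say so.

\begin{assumption}[Bernstein condition]
\label{asm:bernstein}
There are $b>0$ and a measurable $\ell_0:\sZ\to[0,M]$ with mean $R_0$ such that $\E_z[(\ell(\bw,z)-\ell_0(z))^2]\le b\,(R(\bw)-R_0)$ for all $\bw$. Moreover, $\gamma\le m/\max\{M,2b\}$.
\end{assumption}

\subsection{Local analysis}

\begin{definition}[Basins]
\label{def:basin}
Let $f\in C^2(\reals^d)$ be nonnegative and let $r>0$. A \emph{basin} of $f$ at level $r$ is a nonempty union $A$ of connected components of $\{f<r\}$. Choose a closed convex set $\Omega$ with $\pi(\Omega)\ge1/2$, and for $\mu>\lambda$ let
\[
\sM_\mu=\cbr{\bw\in A:\ \|\nabla f(\bw)\|^2\le4\mu(r-f(\bw)),\ \ \nabla^2f(\bw)\succeq-2\mu\bI,\ \ \dist(\bw,\Omega)\le\sqrt{2r/\lambda}} .
\]
The basin has \emph{complexity at most $D$} if, for some such $\Omega$, there is a measurable $N\ge0$ with
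\[
\ed_\mu\pr{\nabla^2f(\bw)}\le N(\mu)\quad\text{for all }\mu>\lambda,\ \bw\in\sM_\mu,
\qquad\text{and}\qquad\int_\lambda^\infty N(\mu)\frac{\diff\mu}{\mu}\le D .
\]
A point $\bu\in A$ is then called \emph{deep} if $f(\bu)+\lambda\|\bu\|^2+\frac{D+4}{2\gamma}\le r$.
\end{definition}

At scale $\mu$, only approximate second-order stationary points of the basin are examined. One can always take $\Omega=\reals^d$. A Euclidean ball, or a product of operator-norm balls for the layers of a network, is useful when the curvature grows with the weights.

\begin{lemma}[Mass of a Basin]
\label{lem:basin}
If $A$ is a basin of $f$ of complexity at most $D$ and $\bu\in A$ is deep, then
\[
F_\lambda(f;A)\le f(\bu)+\lambda\|\bu\|^2+\frac{D+1}{2\gamma} .
\]
\end{lemma}

The main case of the next theorem is $f=R$. Allowing an upper bound $f\ge R$ also covers nonsmooth risks.

\begin{theorem}[Localized Excess Risk Bound]
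\label{thm:local}
Let $f\ge R$ be $C^2$, let $A$ be a basin of $f$ of complexity at most $D$, and let $\bu\in A$ be deep. For every measurable $A'\supseteq A$, including $A'=A$ and $A'=\reals^d$,
\[
\E\br{R(\bw)\mid A'}\le\pr{1+\frac{\gamma M}{m}}\pr{f(\bu)+\lambda\|\bu\|^2+\frac{D+1}{2\gamma}} .
\]
Under Assumption~\ref{asm:bernstein} we also have $\E\br{R(\bw)\mid A'}-R_0\le2\pr{f(\bu)-R_0+\lambda\|\bu\|^2}+(D+1)/\gamma$.
\end{theorem}

\subsection{Global analysis}

Let $R^\star_\lambda=\min_{\bu}\{R(\bu)+\lambda\|\bu\|^2\}$. The next bound is stated in terms of $D_{\lambda,\gamma}(R)$, an average of effective dimensions that depends on the distribution and not on the sample.

\begin{theorem}[Global Excess Risk Bound]
\label{thm:global}
If $R\in C^2(\reals^d)$, then for all $\gamma,\lambda>0$,
\[
\E[R(\bw)]\le\pr{1+\frac{\gamma M}{m}}\pr{R^\star_\lambda+\frac{D_{\lambda,\gamma}(R)}{2\gamma}} .
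\]
Under Assumption~\ref{asm:bernstein} we also have $\E[R(\bw)]-R_0\le2(R^\star_\lambda-R_0)+D_{\lambda,\gamma}(R)/\gamma$.
\end{theorem}

\begin{remark}
Suppose that $\ed_\mu(\nabla^2R(\bw))\le\ed_\mu(\bH_0)$ for all $\bw$ and $\mu$. This holds, for instance, when the ordered eigenvalues of each Hessian are at most those of $\bH_0\succeq0$. By~\eqref{eq:logdet}, $D_{\lambda,\gamma}(R)\le D_\lambda:=\ln\det(\bI+\bH_0/(2\lambda))$. If $D_\lambda$ and $R^\star_\lambda$ are positive, the choice $\gamma=\sqrt{mD_\lambda/(2MR^\star_\lambda)}$ gives
\[
\E[R(\bw)]-R^\star_\lambda\le\sqrt{\frac{2MR^\star_\lambda D_\lambda}{m}}+\frac{MD_\lambda}{2m} .
\]
\end{remark}

We now show that this is optimal. For a $d\times d$ matrix $\bH_0\succeq0$, let $\sP(\bH_0,B,\rho)$ be the class of problems $(\ell,\sD)$ with $M=1$ such that
\begin{itemize}
\item $R\in C^2(\reals^d)$ and $\ed_\mu(\nabla^2R(\bw))\le\ed_\mu(\bH_0)$ for all $\bw\in\reals^d$ and $\mu>0$;
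\item $R$ has a global minimizer $\bw^\star$ with $\|\bw^\star\|\le B$ and $R(\bw^\star)\le\rho$.
\end{itemize}
The loss itself only has to be bounded and measurable.

\begin{theorem}[Sample Complexity]
\label{thm:minimax}
There are universal constants $c,D_0>0$ with the following property. Let $\bH_0\succeq0$, $B>0$, $\rho\in[0,1/4]$ and $\ve\in(0,1/16]$, and suppose that $D=\ln\det(\bI+B^2\bH_0/\ve)\ge D_0$.
\begin{enumerate}
\item[(i)] If $m\ge8D(\rho+\ve)/\ve^2$, then Gibbs-ERM with $\lambda=\ve/(4B^2)$ and $\gamma=4D/\ve$ satisfies $\E[R(\bw)]-R(\bw^\star)\le\ve$ on every problem in $\sP(\bH_0,B,\rho)$.
\item[(ii)] If $m<cD(\rho+\ve)/\ve^2$, then every learner, even a randomized one that knows $\ell$, has expected excess risk greater than $\ve$ on some problem in $\sP(\bH_0,B,\rho)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\bH_0$ to be a large constant times $(\ve/B^2)\bI$. Each risk constructed for part~(ii) then has a unique minimizer, at which its Hessian is zero. The Hessians are bounded and Lipschitz with constants independent of $d$. The sample complexity nevertheless grows linearly in $d$. So the Hessian at the minimizer alone cannot give a dimension-free guarantee for any learner.
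\end{remark}

The Laplace inequality is deterministic, so it also applies to functions of the sample. Part~(i) below turns any flat basin of the training loss into a guarantee for Gibbs-ERM. Part~(ii) holds for all parameters at once, and hence for the output of any algorithm.

\begin{cor}[Data-Dependent Bounds]
\label{cor:empirical}
Suppose that $\ell(\cdot,z)\in C^2(\reals^d)$ for all $z$. Fix $\gamma,\lambda>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$ over $S$ and $\bw\sim\ps$, for every $D$, every basin of $\Rhat_S$ of complexity at most $D$, and every deep point $\bu$ of it,
\[
R(\bw)\le\pr{1+\frac{\gamma M}{m}}\pr{\Rhat_S(\bu)+\lambda\|\bu\|^2+\frac{D+1+2\ln(1/\delta)}{2\gamma}} .
\]
\item[(ii)] If also $R\in C^2(\reals^d)$, then with probability at least $1-\delta$ over $S$, for every $\bu\in\reals^d$,
\[
R(\bu)\le\Rhat_S(\bu)+\lambda\|\bu\|^2+\frac{D_{\lambda,\gamma}(\Rhat_S-R)+2\ln(1/\delta)}{2\gamma}+\frac{\gamma M^2}{8m} .
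\]
\end{enumerate}
\end{cor}

\subsection{Overparameterized models}

A trained network often has large norm but lies fairly close to its random initialization. The corresponding benchmark is
\[
V(\lambda)=\E_{\bw_0\sim\pi_\lambda}\br{\min_{\bu}\cbr{R(\bu)+\lambda\|\bu-\bw_0\|^2}} .
\]

\begin{theorem}[Random Initialization]
\label{thm:init}
Let $R\in C^2(\reals^d)$, and let $N\ge0$ be measurable with $\ed_\mu(\nabla^2R(\bw))\le N(\mu)$ for all $\bw$ and all $\mu>2\lambda$. Put $D=\int_{2\lambda}^\infty N(\mu)\diff\mu/\mu$. Then
\begin{equation}
\label{eq:sandwich}
V(\lambda)\le F_\lambda(R)\le V(2\lambda)+\frac{D}{2\gamma} .
\end{equation}
Consequently, if any procedure maps $\bw_0\sim\sN(\bzero,s^2\bI)$ to a point $\bu$, then Gibbs-ERM with $\lambda=1/(4\gamma s^2)$ satisfies
\[
\E[R(\bw)]\le\pr{1+\frac{\gamma M}{m}}\pr{\E[R(\bu)]+\frac{\E\|\bu-\bw_0\|^2/s^2+D}{2\gamma}} .
\]
\end{theorem}

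Next we consider regression with a model $\Phi(\bw,x)\in\mathbb C$ that has complex weights $\bw\in\mathbb C^n\cong\reals^{2n}$. Assume that $\Phi$ is measurable, holomorphic in $\bw$ on $\mathbb C^n$, and bounded on $\{\|\bw\|\le s\}\times\sX$ for every $s$. This covers feedforward networks of any depth with bounded inputs and entire activations, such as polynomials or the sine.

Let the labels satisfy $|y|\le1$, and let $\ell(\bw,(x,y))=|\Pi\Phi(\bw,x)-y|^2$, where $\Pi$ is the projection onto the unit disc. Let $y^\star(x)=\E[y\mid x]$, let $R_0=\E|y^\star(x)-y|^2$ be the Bayes risk, and put
\[
f(\bw)=\E_x|\Phi(\bw,x)-y^\star(x)|^2 .
\]
The \emph{tangent kernel} \citep{jacot2018} at $\bw$ is $\sum_j\partial_j\Phi(\bw,x)\overline{\partial_j\Phi(\bw,x')}$. Let $\kappa_1(\bw)\ge\kappa_2(\bw)\ge\cdots$ be the eigenvalues of its integral operator under the distribution of $x$.

\begin{theorem}[Holomorphic Networks]
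\label{thm:holo}
Let $\gamma=m/32$, let $\lambda,r>0$, and let $\Omega$ be closed and convex with $\pi(\Omega)\ge1/2$. Suppose that $\kappa_j(\bw)\le\kappa_j$ for all $j$ whenever $f(\bw)<r$ and $\dist(\bw,\Omega)\le\sqrt{2r/\lambda}$. If
\begin{equation}
\label{eq:holo}
\min_{\bu}\cbr{f(\bu)+\lambda\|\bu\|^2}+\frac{32}{m}\Big(2+\sum_j\ln\pr{1+\frac{\kappa_j}{\lambda}}\Big)\le r ,
\end{equation}
then $\E[R(\bw)]-R_0\le2r$.
\end{theorem}

For example, let $\kappa_j=j^{-\alpha}$ with $\alpha>1$, and let $y^\star$ be realized by weights of constant norm. Then $\lambda=m^{-\alpha/(\alpha+1)}$ gives the kernel regression rate $m^{-\alpha/(\alpha+1)}$. No bound on the second derivatives of $\Phi$ enters, so the kernels at different weights need not be close.

\begin{remark}
Theorem~\ref{thm:holo} is false for real weights. Take $\Phi(\bw,x)=\|\bw\|^2$ and $y=0$. On $\{f<r\}$ the kernel has rank at most one and norm at most $4\sqrt r$. Fix $m$ and $\lambda$ and let $d\to\infty$. Then $\pi(\|\bw\|\le1)\to0$, while $\ps$ is at most $e^{4\gamma}$ times the prior density. So the excess risk tends to $1$. For real models one can apply Theorem~\ref{thm:local} together with Lemma~\ref{lem:var}(iii), taking $\bG$ to be the Gauss--Newton part of the Hessian. The remainder $\bE$ has trace zero whenever the model is affine in each single weight.
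\end{remark}

Our last result shows that Gaussian choices of $q$ in~\eqref{eq:free} can require exponentially larger $\gamma$.

\begin{prop}[Gaussian Posteriors Do Not Suffice]
\label{prop:gauss}
For $\bw=(\ba,\bb)\in\reals^{2n}$ let $R(\bw)=\varphi(\ba\tp\bb-1)$, where $\varphi(s)=s^2/(1+s^2)$. If $0<\lambda\le1\le\gamma$, then
\[
F_\lambda(R)\le2\lambda+\frac{3+\ln(4n/\lambda^2)}{\gamma} .
\]
If moreover $\gamma<\sqrt n/4$, then every Gaussian $q$ satisfies $\E_q[R]+\frac1\gamma\KL(q\,\|\,\pi)\ge1/2000$.
\end{prop}

\section{Proofs}

\subsection{Common Tools}

We use two classical inequalities for $\pi=\sN(\bzero,\sigma^2\bI)$. For every closed set $\Omega$ of positive measure \citep{maurey1991},
\begin{equation}
\label{eq:maurey}
\int\exp\pr{\frac{\dist(\bw,\Omega)^2}{4\sigma^2}}\diff\pi(\bw)\le\frac1{\pi(\Omega)} .
\end{equation}
For every probability measure $q$ there is a coupling of $\bu\sim q$ and $\bw_0\sim\pi$ such that \citep{talagrand1996}
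\begin{equation}
\label{eq:talagrand}
\E\|\bu-\bw_0\|^2\le2\sigma^2\,\KL(q\,\|\,\pi) .
\end{equation}

\begin{lemma}
\label{lem:var}
Let $\mu>0$.
\begin{enumerate}
\item[(i)] For symmetric $\bH$, \ $\ed_\mu(\bH)=\min_{0\preceq\bC\preceq\bI}\cbr{\frac1{2\mu}\tr(\bC\bH\bC)+\tr\pr{(\bI-\bC)^2}}$.
\item[(ii)] The function $\ed_\mu$ is concave, nondecreasing for the order $\preceq$, and invariant under orthogonal conjugation.
\item[(iii)] For $\bG\succeq0$ and symmetric $\bE$, \ $\ed_\mu(\bG+\bE)\le(1+\|\bE\|_2/\mu)\,\ed_\mu(\bG)+\tr(\bE)/(2\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bv_i$ be an orthonormal eigenbasis of $\bH$. Put $x_i=h_i/(2\mu)$ and $c_i=\|\bC\bv_i\|\in[0,1]$. The objective in~(i) equals
\[
\sum_i\pr{x_ic_i^2+\|\bv_i-\bC\bv_i\|^2}\ge\sum_i\pr{x_ic_i^2+(1-c_i)^2} ,
\]
with equality if $\bC$ is diagonal in this basis. The minimum of $xc^2+(1-c)^2$ over $c\in[0,1]$ is $x/(1+x_+)$, attained at $c=1/(1+x_+)$. This proves~(i). It exhibits $\ed_\mu$ as a minimum of nondecreasing affine functions. Since $\ed_\mu$ depends only on the eigenvalues, (ii) follows.

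For~(iii), use the matrix $\bC=2\mu(\bG+2\mu\bI)^{-1}$, which is optimal for $\bG$. We have $\tr(\bC\bE\bC)\le\tr(\bE)+\|\bE\|_2\tr(\bI-\bC^2)$ and $\tr(\bI-\bC^2)\le2\tr(\bI-\bC)=2\,\ed_\mu(\bG)$.
\end{proof}

The next lemma is known \citep{zhang2006,catoni2007}. We include its short proof.

\begin{lemma}
\label{lem:risk}
For every $A$ with $\pi(A)>0$,
\[
\E[R(\bw)\mid A]\le\pr{1+\frac{\gamma M}m}F_\lambda(R;A) .
\]
Under Assumption~\ref{asm:bernstein}, $\E[R(\bw)\mid A]-R_0\le2(F_\lambda(R;A)-R_0)$. Moreover, without that assumption, with probability at least $1-\delta$ over $S$ and $\bw\sim\ps$,
\[
R(\bw)\le\pr{1+\frac{\gamma M}m}\pr{F_\lambda(\Rhat_S)+\frac{\ln(1/\delta)}\gamma} .
\]
\end{lemma}

\begin{proof}
Let $\eta=\gamma/m$. We claim that for all $\bw$,
\begin{equation}
\label{eq:mgf}
\E_z\br{e^{-\eta(\ell(\bw,z)-\ell_0(z))}}\le e^{-c\eta(R(\bw)-R_0)}
\end{equation}
in two cases. The first is $\ell_0=R_0=0$ and $c=1/(1+\eta M)$. Here convexity gives $e^{-\eta\ell}\le1-(1-e^{-\eta M})\ell/M\le1-c\eta\ell$. The second is Assumption~\ref{asm:bernstein} with $c=1/2$. Here we use $e^{-x}\le1-x+x^2$ for $x\ge-1$, together with $\eta M\le1$ and $\eta b\le1/2$.

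Let $\Rhat_0$ be the sample mean of $\ell_0$. Draw $\bw$ from $\ps$ conditioned on $A$, and put
\[
X=c\,(R(\bw)-R_0)-\big(F_\lambda(\Rhat_S;A)-\Rhat_0\big) .
\]
On $A$, the law of $\bw$ has density $\exp(\gamma F_\lambda(\Rhat_S;A)-\gamma\Rhat_S)$ with respect to $\pi$. By Fubini's theorem, independence and~\eqref{eq:mgf},
\[
\E\br{e^{\gamma X}}=\int_A\E_S\br{e^{c\gamma(R(\bw)-R_0)-\gamma(\Rhat_S(\bw)-\Rhat_0)}}\diff\pi(\bw)\le1 .
\]
Jensen's inequality gives $\E[X]\le0$, and the variational formula in~\eqref{eq:free} gives $\E_S[F_\lambda(\Rhat_S;A)]\le F_\lambda(R;A)$. This proves the first two statements. The third follows from Markov's inequality with $A=\reals^d$.
\end{proof}

\subsection{The Laplace Inequality}

For the local analysis we need a version of Theorem~\ref{thm:laplace} for nonsmooth functions. Call a symmetric matrix $\bH$ an \emph{upper Hessian} of $f$ at $\bw$ if
\[
f(\bw+\bv)+f(\bw-\bv)-2f(\bw)\le\bv\tp\bH\bv+o(\|\bv\|^2)\qquad\text{as }\bv\to\bzero .
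\]
If $f$ is $C^2$ near $\bw$, then $\nabla^2f(\bw)$ is an upper Hessian. If $f$ lies below a concave function and agrees with it at $\bw$, then the zero matrix is an upper Hessian.

\begin{lemma}[Interpolation]
\label{lem:interp}
Let $f:\reals^d\to\reals$ be continuous with $f(\bw)\ge-c(1+\|\bw\|)$ for some $c>0$. Let $k(\bx,\mu)$ be measurable, and bounded above in $\bx$ for each $\mu$. Suppose that for every $\mu>\lambda$ and almost every $\bx$, at some $\mu$-proximal point of $\bx$ the function $f$ has an upper Hessian $\bH$ with $\ed_\mu(\bH)\le k(\bx,\mu)$. Then, with $q_\mu$ as in~\eqref{eq:qmu} and the same convention for the integral,
\[
F_\lambda(f)\le\min_{\bu}\cbr{f(\bu)+\lambda\|\bu\|^2}+\frac1{2\gamma}\int_\lambda^\infty\E_{\bx\sim q_\mu}[k(\bx,\mu)]\frac{\diff\mu}\mu .
\]
\end{lemma}

\begin{proof}
Let $T=\sigma^2$, and define $Q_t$ and $Z(t)$ by~\eqref{eq:QZ} for $t\in(0,T]$. Throughout, $t$ and $\mu$ are related by $t=1/(2\gamma\mu)$. For $t<T$ let $\rho_t=e^{-Q_t}\phi_{T-t}$, where $\phi_s$ is the density of $\sN(\bzero,s\bI)$. Since $\frac1{2(T-t)}=\frac{\gamma\lambda\mu}{\mu-\lambda}$, we have $Z(t)=\int\rho_t$ and $q_\mu=\rho_t/Z(t)$. Constants $C$ in this proof may depend on $f,d,\gamma,\lambda$. They are used only to justify limits.

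\emph{Step 1: regularity of the envelope.}
The minimum defining $Q_t(\bx)$ is attained. Comparing a minimizer $\bw$ with the origin gives
\[
\|\bw-\bx\|^2\le\|\bx\|^2+2t\gamma(f(\bzero)-f(\bw))\le\|\bx\|^2+C(1+\|\bw\|) .
\]
Hence, uniformly in $t\le T$,
\begin{equation}
\label{eq:growth}
\|\bw\|\le C(1+\|\bx\|)\qquad\text{and}\qquad Q_t(\bx)\ge\gamma f(\bw)\ge-C(1+\|\bx\|) .
\end{equation}
So $Q$ is locally a minimum of smooth functions of $(\bx,t)$ over a compact set of points $\bw$. It is therefore locally Lipschitz on $\reals^d\times(0,T]$. For $t$ bounded away from zero, its local Lipschitz constant is $O(1+\|\bx\|^2)$. By Rademacher's theorem $Q$ is differentiable almost everywhere. At such a point its derivatives equal those of the smooth function that touches it from above:
\begin{equation}
\label{eq:HJ}
\nabla Q_t(\bx)=\frac{\bx-\bw}{t},\qquad\partial_tQ_t(\bx)=-\frac{\|\bx-\bw\|^2}{2t^2}=-\frac12\|\nabla Q_t(\bx)\|^2 .
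\end{equation}
The first identity needs only differentiability in $\bx$. It shows that, for each $t$, almost every $\bx$ has a unique proximal point.

\emph{Step 2: the endpoints.}
Fix $\bxi$, put $\bx_t=\sqrt{T-t}\,\bxi$, and let $\bw_t$ be a minimizer for $Q_t(\bx_t)$. As $t\to T$, continuity gives $Q_t(\bx_t)\to Q_T(\bzero)$. As $t\to0$, the points $\bw_t$ stay bounded, and
\[
\|\bw_t-\bx_t\|^2\le2t\gamma(f(\bx_t)-f(\bw_t))\to0 .
\]
Since $\gamma f(\bw_t)\le Q_t(\bx_t)\le\gamma f(\bx_t)$, we get $Q_t(\bx_t)\to\gamma f(\sigma\bxi)$. By~\eqref{eq:growth} dominated convergence applies, and
\begin{equation}
\label{eq:endpoints}
\lim_{t\to0}\ln Z(t)=-\gamma F_\lambda(f),\qquad
\lim_{t\to T}\ln Z(t)=-\gamma\min_{\bu}\cbr{f(\bu)+\lambda\|\bu\|^2} .
\end{equation}

\emph{Step 3: the derivative.}
On a compact subinterval of $(0,T)$, the map $t\mapsto e^{-Q_t(\bx_t)}$ is Lipschitz with constant $O(e^{C\|\bxi\|})$. So $Z$ is locally Lipschitz on $(0,T)$. The map $(\bxi,t)\mapsto(\bx_t,t)$ is a diffeomorphism, so the chain rule and~\eqref{eq:HJ} apply for almost every $(\bxi,t)$. By Fubini's theorem, for almost every $t$,
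\begin{align}
Z'(t)&=\int\pr{-\partial_tQ_t+\frac{\langle\nabla Q_t,\bx\rangle}{2(T-t)}}\rho_t\diff\bx\nonumber\\
&=\frac12\int\Big\langle\nabla Q_t,\ \nabla Q_t+\frac{\bx}{T-t}\Big\rangle\rho_t\diff\bx
=-\frac12\int\langle\nabla Q_t,\nabla\rho_t\rangle\diff\bx .
\label{eq:Zprime}
\end{align}

\emph{Step 4: integration by parts.}
Let $\be_1,\dots,\be_d$ be the standard basis. For $h\in\{1,\frac12,\frac13,\dots\}$ write
\[
\partial_i^hg(\bx)=\frac{g(\bx+h\be_i)-g(\bx)}h,\qquad
\Delta^hg(\bx)=\sum_{i=1}^d\frac{g(\bx+h\be_i)+g(\bx-h\be_i)-2g(\bx)}{h^2} .
\]
Fix $t<T$. Uniformly in $h$, the function $\partial_i^hQ_t$ grows at most polynomially and $\partial_i^h\rho_t$ has Gaussian decay. Dominated convergence and translation invariance of Lebesgue measure give
\begin{equation}
\label{eq:ibp}
-\int\langle\nabla Q_t,\nabla\rho_t\rangle\diff\bx
=-\lim_{h\to0}\sum_i\int\partial_i^hQ_t\ \partial_i^h\rho_t\diff\bx
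=\lim_{h\to0}\int\rho_t\,\Delta^hQ_t\diff\bx .
\end{equation}

\emph{Step 5: the effective dimension.}
Let $\bw$ be a proximal point of $\bx$, and let $0\preceq\bC\preceq\bI$. Use $\bw\pm h\bC\be_i$ as candidates in the minima that define $Q_t(\bx\pm h\be_i)$. The cross terms in the two quadratic costs cancel, so
\begin{equation}
\label{eq:second}
\Delta^hQ_t(\bx)\le\gamma\sum_i\frac{f(\bw+h\bC\be_i)+f(\bw-h\bC\be_i)-2f(\bw)}{h^2}+\frac{\tr\pr{(\bI-\bC)^2}}{t} .
\end{equation}
Taking $\bC=0$ shows that $\Delta^hQ_t\le d/t$ everywhere. Now let $\bH$ be an upper Hessian at $\bw$. Let $h\to0$ in~\eqref{eq:second}, recall that $\gamma t=1/(2\mu)$, and minimize over $\bC$ using Lemma~\ref{lem:var}(i):
\[
\limsup_{h\to0}\Delta^hQ_t(\bx)\le\frac1t\min_{0\preceq\bC\preceq\bI}\cbr{\frac{\tr(\bC\bH\bC)}{2\mu}+\tr\pr{(\bI-\bC)^2}}=\frac{\ed_\mu(\bH)}t .
\]
The uniform bound $d/t$ allows us to apply the reverse Fatou lemma in~\eqref{eq:ibp}. Together with~\eqref{eq:Zprime} this gives, for almost every $t$,
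\begin{equation}
\label{eq:diffineq}
\frac{\diff}{\diff t}\ln Z(t)\le\frac1{2t}\E_{\bx\sim q_\mu}[k(\bx,\mu)] .
\end{equation}
Integrate over compact subintervals that increase to $(0,T)$. Since $\diff t/t=-\diff\mu/\mu$, the lemma follows from~\eqref{eq:endpoints}.
\end{proof}

\paragraph{Theorem~\ref{thm:laplace} (restated)}
\emph{If $f\in C^2(\reals^d)$ is bounded below, then $F_\lambda(f)\le\min_{\bu}\{f(\bu)+\lambda\|\bu\|^2\}+D_{\lambda,\gamma}(f)/(2\gamma)$, with equality for convex $f$.}

\begin{proof}
Apply Lemma~\ref{lem:interp} with $k(\bx,\mu)=\ed_\mu(\nabla^2f(\bx-t\nabla Q_t(\bx)))$ where $Q_t$ is differentiable, and $k=0$ elsewhere. By~\eqref{eq:HJ} this gives the inequality.

If $f$ is convex, then $\bw\mapsto\bw+t\gamma\nabla f(\bw)$ is a $C^1$ diffeomorphism of $\reals^d$, and its inverse is the proximal map. So $Q_t$ is $C^2$, with
\[
\nabla^2Q_t(\bx)=\frac1t\,\bH(\bH+2\mu\bI)^{-1},\qquad\bH=\nabla^2f(\bw) .
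\]
Thus $0\le\Delta^hQ_t\le d/t$ and $\Delta^hQ_t\to k/t$ pointwise. Dominated convergence turns~\eqref{eq:diffineq} into an equality with a nonnegative right-hand side. Integrating it proves the claim.
\end{proof}

\subsection{Localized Excess Risk Bounds}

\paragraph{Lemma~\ref{lem:basin} (restated)}
\emph{If $A$ is a basin of $f$ of complexity at most $D$ and $\bu\in A$ is deep, then $F_\lambda(f;A)\le f(\bu)+\lambda\|\bu\|^2+(D+1)/(2\gamma)$.}

\begin{proof}
Let $r$, $\Omega$ and $N$ be as in Definition~\ref{def:basin}. Let $f_A$ equal $f$ on $A$ and $r$ elsewhere. The set $A$ is open and $f=r$ on its boundary, so $f_A$ is continuous. Define
\[
\psi(\bw)=\pr{\sqrt{2\lambda r}\,\dist(\bw,\Omega)-r}_+,\qquad\tilde f=\min\{f_A,\ r-\psi\} .
\]
The function $\psi$ is convex and Lipschitz, and $0\le\psi\le\frac\lambda2\dist(\cdot,\Omega)^2$. Since $\gamma\lambda/2=1/(4\sigma^2)$, inequality~\eqref{eq:maurey} gives
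\begin{equation}
\label{eq:psi}
\int e^{\gamma\psi}\diff\pi\le2 .
\end{equation}
The function $\tilde f$ is continuous, is at most $r$, and satisfies the growth condition of Lemma~\ref{lem:interp}.

Let $\bw$ be a $\mu$-proximal point of $\bx$ for $\tilde f$. If $\tilde f(\bw)=r-\psi(\bw)$, then the zero matrix is an upper Hessian at $\bw$, and its effective dimension is $0\le N(\mu)$.

Otherwise $f_A(\bw)<r-\psi(\bw)$. Then $\bw\in A$, and $\tilde f=f$ near $\bw$. Also $\psi(\bw)<r$, so $\dist(\bw,\Omega)<\sqrt{2r/\lambda}$. Optimality of $\bw$ gives
\[
\nabla f(\bw)=2\mu(\bx-\bw),\qquad\nabla^2f(\bw)\succeq-2\mu\bI,\qquad f(\bw)+\mu\|\bw-\bx\|^2\le\tilde f(\bx)\le r .
\]
Hence $\|\nabla f(\bw)\|^2\le4\mu(r-f(\bw))$. So $\bw\in\sM_\mu$, and $\ed_\mu(\nabla^2f(\bw))\le N(\mu)$.

Lemma~\ref{lem:interp} therefore applies to $\tilde f$ with $k=N$. Since $\tilde f(\bu)\le f(\bu)$,
\[
\int e^{-\gamma\tilde f}\diff\pi\ge W:=\exp\pr{-\gamma f(\bu)-\gamma\lambda\|\bu\|^2-\frac D2} .
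\]
On the other hand, $e^{-\gamma\tilde f}\le\mathbf 1_Ae^{-\gamma f}+e^{-\gamma r+\gamma\psi}$ pointwise. Because $\bu$ is deep, $e^{-\gamma r}\le e^{-2}W$. Using~\eqref{eq:psi},
\[
\int_Ae^{-\gamma f}\diff\pi\ge W-2e^{-\gamma r}\ge(1-2e^{-2})W\ge e^{-1/2}W . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By monotonicity, $F_\lambda(R;A')\le F_\lambda(f;A)$. Combine Lemmas~\ref{lem:basin} and~\ref{lem:risk}.
\end{proof}

\subsection{Global Excess Risk Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Combine Lemma~\ref{lem:risk} for $A=\reals^d$ with Theorem~\ref{thm:laplace} for $f=R$.
\end{proof}

\paragraph{Theorem~\ref{thm:minimax} (restated)}
\emph{Let $D\ge D_0$ be as in~\eqref{eq:D}. On $\sP(\bH_0,B,\rho)$, Gibbs-ERM reaches excess risk $\ve$ with $8D(\rho+\ve)/\ve^2$ examples, and no learner does so with fewer than $cD(\rho+\ve)/\ve^2$.}

\begin{proof}
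For the upper bound, \eqref{eq:logdet} gives $D_{\lambda,\gamma}(R)\le\ln\det(\bI+2B^2\bH_0/\ve)\le2D$. Also $R^\star_\lambda\le R(\bw^\star)+\ve/4$. By Theorem~\ref{thm:global},
\[
\E[R(\bw)]\le\pr{1+\frac{4D}{\ve m}}\pr{R(\bw^\star)+\frac\ve2}\le R(\bw^\star)+\frac\ve2+\frac{4D(\rho+\ve)}{\ve m}\le R(\bw^\star)+\ve .
\]
For the lower bound we hide a well in one of many disjoint regions and apply Fano's inequality. Let $K=40000$ and $D_0=9K$.

\emph{Step 1: merging small eigenvalues.}
Let $\theta_1,\dots,\theta_d$ be the eigenvalues of $B^2\bH_0/\ve$. Keep those that are at least $K$. Split the others greedily into groups with sums in $[K,2K)$, and discard a remainder with sum below $K$. Replace each group by its sum. This gives numbers $\theta'_1,\dots,\theta'_k\ge K$ with $k\le d$. Put
\[
\bH'=\frac{\ve}{B^2}\,\mathrm{diag}(\theta'_1,\dots,\theta'_k,0,\dots,0) .
\]
The map $h\mapsto h/(h+2\mu)$ is subadditive on $[0,\infty)$, so $\ed_\mu(\bH')\le\ed_\mu(\bH_0)$ for all $\mu$. A group with sum $\theta'$ contributes at most $\theta'<2K\le K\ln(1+\theta')$ to $D=\sum_i\ln(1+\theta_i)$. Therefore
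\begin{equation}
\label{eq:merge}
D\le K+K\sum_{j=1}^k\ln(1+\theta'_j) ,
\end{equation}
and in particular $k\ge1$.

\emph{Step 2: packing.}
Define a seminorm by $|\bw|^2=\bw\tp\bH'\bw/(48\ve)$. In the Euclidean ball of radius $B$ in $\reals^k\times\{\bzero\}$, choose a maximal set $\bw_1,\dots,\bw_n$ with $|\bw_i-\bw_j|>2$ for $i\ne j$. The $k$-dimensional ellipsoids $\{|\bw-\bw_i|\le2\}$ cover this ball, and their semi-axes are $B\sqrt{192/\theta'_j}$. Comparing volumes and using $\theta'_j\ge K$,
\[
n\ge\prod_{j}\sqrt{\theta'_j/192}\ge\prod_j(1+\theta'_j)^{1/4} .
\]
By~\eqref{eq:merge}, $\ln n\ge(D-K)/(4K)\ge2D/(9K)\ge2$.

\emph{Step 3: the problems.}
Let $\beta(s)=(1-s^2)_+^3$ and $g_i(\bw)=\beta(|\bw-\bw_i|^2)$ for $\bw\in\reals^d$. The functions $g_i$ are $C^2$, take values in $[0,1]$, and have disjoint supports. Let $p=\rho+4\ve\le1/2$, let $\sZ=\{0,1\}^n$, and define
\[
\ell(\bw,z)=p+\sum_{i=1}^n\big(z^{(i)}-p\big)\,g_i(\bw)\in[0,1] .
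\]
Under $\sD_j$ the coordinates $z^{(i)}$ are independent Bernoulli variables, with mean $\rho$ for $i=j$ and mean $p$ otherwise. The risk is $R_j=p-4\ve g_j$. It attains its minimum $\rho$ at $\bw_j$.

For $s=\|\bv\|^2\le1$ we have $\beta'(s)=-6s(1-s^2)^2$ and $\beta''(s)\ge-6(1-s^2)^2$. So
\[
-\nabla^2_{\bv}\,\beta(\|\bv\|^2)=-2\beta'(s)\bI-4\beta''(s)\bv\bv\tp\preceq36\,s(1-s^2)^2\,\bI\preceq12\,\bI .
\]
This Hessian vanishes at $\bv=\bzero$ and for $s>1$. Substituting $\bv=(\bH'/(48\ve))^{1/2}(\bw-\bw_j)$ gives $\nabla^2R_j\preceq\bH'$ everywhere. By Lemma~\ref{lem:var}(ii) and Step~1, every $(\ell,\sD_j)$ belongs to $\sP(\bH_0,B,\rho)$.

\emph{Step 4: Fano's inequality.}
Suppose that a learner has expected excess risk at most $\ve$ under every $\sD_j$. Outside the support of $g_j$ the excess risk is $4\ve$. So the output identifies $j$ with probability at least $3/4$. Let $\sD_0$ be the product distribution in which all coordinates have mean $p$. Then
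\[
\KL(\sD_j^m\,\|\,\sD_0^m)\le m\,\frac{(p-\rho)^2}{p(1-p)}\le\frac{32m\ve^2}{p} .
\]
This also bounds the mutual information between a uniformly random $j$ and the sample. Fano's inequality gives $\frac34\ln n\le32m\ve^2/p+\ln2$. Since $\ln n\ge2$, we obtain
\[
m\ge\frac{p\ln n}{80\,\ve^2}\ge\frac{D(\rho+\ve)}{360K\ve^2} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:empirical}]
For~(i), use the last statement of Lemma~\ref{lem:risk}. Its event does not depend on the basin. For every basin $A$ we have $F_\lambda(\Rhat_S)\le F_\lambda(\Rhat_S;A)$, and Lemma~\ref{lem:basin} applies to $f=\Rhat_S$.

For~(ii), Hoeffding's lemma gives $\E_S\int e^{-\gamma(\Rhat_S-R)}\diff\pi\le e^{\gamma^2M^2/(8m)}$. By Markov's inequality, with probability at least $1-\delta$,
\[
F_\lambda(\Rhat_S-R)\ge-\frac{\gamma M^2}{8m}-\frac{\ln(1/\delta)}\gamma .
\]
Apply Theorem~\ref{thm:laplace} to $f=\Rhat_S-R$ and rearrange.
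\end{proof}

\subsection{Statements about Overparameterized Models}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $q$ attain the minimum in~\eqref{eq:free} for $f=R$ and $A=\reals^d$. Couple $\bu\sim q$ and $\bw_0\sim\pi_\lambda$ as in~\eqref{eq:talagrand}. Since $2\sigma^2\gamma=1/\lambda$,
\[
F_\lambda(R)\ge\E\br{R(\bu)+\lambda\|\bu-\bw_0\|^2}\ge V(\lambda) .
\]
For the upper bound, $\pi_\lambda$ is the convolution of $\pi_{2\lambda}$ with itself. By Jensen's inequality,
\[
F_\lambda(R)=-\frac1\gamma\ln\E_{\bw_0\sim\pi_{2\lambda}}\br{e^{-\gamma F_{2\lambda}(R(\bw_0+\cdot))}}\le\E_{\bw_0\sim\pi_{2\lambda}}\br{F_{2\lambda}(R(\bw_0+\cdot))} .
\]
Applying Theorem~\ref{thm:laplace} to each translate $R(\bw_0+\cdot)$ proves~\eqref{eq:sandwich}. If $\lambda=1/(4\gamma s^2)$, then $\pi_{2\lambda}=\sN(\bzero,s^2\bI)$. For the output $\bu$ of any procedure we then have $V(2\lambda)\le\E[R(\bu)]+\E\|\bu-\bw_0\|^2/(2\gamma s^2)$. Lemma~\ref{lem:risk} completes the proof.
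\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holo}]
Let $\ell_0(x,y)=|y^\star(x)-y|^2$. Then
\[
R(\bw)-R_0=\E|\Pi\Phi-y^\star|^2\le f(\bw)\qquad\text{and}\qquad|\ell-\ell_0|\le4\,|\Pi\Phi-y^\star| .
\]
So Assumption~\ref{asm:bernstein} holds with $M=4$, $b=16$ and $\gamma=m/32$.

By Cauchy's estimates we may differentiate $f$ under the expectation. Its real Hessian $\bH$ at $\bw$, as a quadratic form in $\bv\in\mathbb C^n$, is
\[
\bH[\bv,\bv]=2\,\E\Big|\sum_j\partial_j\Phi\;v_j\Big|^2+2\,\mathrm{Re}\,\E\Big[\overline{(\Phi-y^\star)}\sum_{j,l}\partial_j\partial_l\Phi\;v_jv_l\Big] .
\]
Let $\bJ$ be the orthogonal map of $\reals^{2n}$ given by multiplication by the imaginary unit. Replacing $\bv$ by $\bJ\bv$ preserves the first term and changes the sign of the second. Thus $\frac12(\bH+\bJ\tp\bH\bJ)$ is the matrix of the first term.

The Hermitian form $\E|\sum_j\partial_j\Phi\,v_j|^2$ has the same nonzero eigenvalues as the tangent kernel. So the nonzero eigenvalues of $\frac12(\bH+\bJ\tp\bH\bJ)$ are the nonzero $2\kappa_j(\bw)$, each repeated twice. By concavity and orthogonal invariance (Lemma~\ref{lem:var}(ii)),
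\[
\ed_\mu(\bH)\le\ed_\mu\pr{\frac{\bH+\bJ\tp\bH\bJ}2}=2\sum_j\frac{\kappa_j(\bw)}{\kappa_j(\bw)+\mu} .
\]
Hence the basin $A=\{f<r\}$ has complexity at most $D=2\sum_j\ln(1+\kappa_j/\lambda)$. Condition~\eqref{eq:holo} says that the minimizing $\bu$ lies in $A$ and is deep. Lemma~\ref{lem:basin} gives $F_\lambda(R)-R_0\le F_\lambda(f;A)\le r$. The second statement of Lemma~\ref{lem:risk} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
In this proof $\bJ$ is the symmetric matrix that swaps $\ba$ and $\bb$. Its eigenvalues are $\pm1$, its trace is zero, and $\ba\tp\bb=\frac12\bw\tp\bJ\bw$. We have
\[
\nabla^2R(\bw)=\varphi''\,\bJ\bw\bw\tp\bJ+\varphi'\,\bJ,\qquad\varphi''\le2 .
\]
Taking $\bC=\bI$ in Lemma~\ref{lem:var}(i) gives $\ed_\mu(\nabla^2R(\bw))\le\|\bw\|^2/\mu$. The vector $\bJ\bw$ lies in a plane spanned by one eigenvector of $\bJ$ for each of the eigenvalues $\pm1$. If $\bC$ projects onto the orthogonal complement of this plane, then $\bC\bJ\bw=\bzero$ and $\tr(\bC\bJ\bC)=0$. This gives $\ed_\mu(\nabla^2R(\bw))\le2$.

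Take $r=1$, $A=\reals^{2n}$ and $\Omega=\{\|\bw\|^2\le4n\sigma^2\}$. By Markov's inequality, $\pi(\Omega)\ge1/2$. On $\sM_\mu$ we have $\|\bw\|^2\le8n\sigma^2+4/\lambda\le8n/\lambda$. So the complexity is at most
\[
D=\int_\lambda^\infty\min\cbr{2,\frac{8n}{\lambda\mu}}\frac{\diff\mu}\mu=2+2\ln\frac{4n}{\lambda^2} .
\]
The point $\bu=(\be_1,\be_1)$ has $R(\bu)=0$ and $\|\bu\|^2=2$. If it is deep, Lemma~\ref{lem:basin} gives $F_\lambda(R)\le2\lambda+(D+4)/(2\gamma)$. If it is not deep, the same bound holds because $F_\lambda(R)\le1$. This proves the first statement.

Now suppose that a Gaussian $q$ with covariance $\bSigma$ has $\E_q[R]+\frac1\gamma\KL(q\,\|\,\pi)<1/2000$. Let $Y=\ba\tp\bb-1$. Since $\varphi(s)\ge1/5$ for $|s|\ge1/2$, we have $\P(|Y|\ge1/2)<1/400$. A polynomial of degree two in Gaussian variables satisfies $\E[Y^4]\le81\,\E[Y^2]^2$ \citep[Theorem~5.10]{janson1997}. By the Paley--Zygmund inequality, $\P(Y^2\ge\E[Y^2]/2)\ge1/324$. It follows that $\E[Y^2]<1/2$.

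Each eigenvalue of $\bSigma$ below $\sigma^2/2$ contributes at least $\frac12(\ln2-\frac12)>\frac1{11}$ to $\KL(q\,\|\,\pi)$. So there are at most $11\gamma/2000\le n/2$ such eigenvalues. Hence $\bSigma\succeq\frac{\sigma^2}2\bP$ for an orthogonal projection $\bP$ of rank at least $3n/2$. The variance formula for Gaussian quadratic forms gives
\[
\frac12>\mathrm{Var}(Y)\ge\frac12\tr(\bJ\bSigma\bJ\bSigma)\ge\frac{\sigma^4}8\tr(\bJ\bP\bJ\bP)\ge\frac{\sigma^4}8\pr{2\tr\bP-2n}\ge\frac{n\sigma^4}8 ,
\]
where we used $\tr((\bI-\bJ\bP\bJ)(\bI-\bP))\ge0$. Thus $n<4/\sigma^4=16\gamma^2\lambda^2\le16\gamma^2$, which contradicts $\gamma<\sqrt n/4$.
\end{proof}

\end{document}
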